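# The Exact Cost of Removing Multivariate Dependency from a Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dependency estimators often compare the data with a shuffled copy, which stands in for a sample from the product of the marginals. This paper determines how much independent data any procedure can extract from a dependent sample. Given $n$ i.i.d. rows with $k$ columns, the task is to output mutually independent i.i.d. samples of sizes $\beta_1n,\dots,\beta_kn$ from the $k$ marginals. We treat every joint law with atomless marginals, without assuming a density. Up to its boundary, the rate region for vanishing local minimax error in total variation is the intersection of two sets. One is the maximal correlation ribbon. The other is a polytope, defined by hypergraphs that record the singularities and tails of the law. Inside the polytope we compute the limiting minimax error exactly. Every hypergraph independence polytope occurs arbitrarily close to independence, so correlation alone does not determine the answer. Under an integrability condition with a sharp exponent, a rank-based $O(n\log n)$ algorithm attains every interior rate.

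## 1. Introduction

Many estimators of dependency compare two samples. One is the data, and the other is meant to come from the product of the marginals. Yasaei Sekeh and Hero [1] estimate their geometric mutual information (GMI) in this way. They keep a proportion $\alpha$ of the observed pairs, shuffle the remaining proportion $\beta=1-\alpha$, and compute the Friedman–Rafsky (FR) spanning tree statistic [2], whose limit is known for two independent i.i.d. samples [3]. Shuffling plays the same role in neural estimators of mutual information [4] and, with many columns, of total correlation [5].

A single shuffled pair has nearly the product law [1, Appendix D]. The shuffled sample as a whole does not behave like an i.i.d. product sample: shuffling preserves the sum of any function over a column, and these sums are correlated. Two-sample limit laws and confidence statements therefore do not transfer automatically. The safe alternative is sample splitting, which takes one entry from each row. It turns $n$ rows with $k$ columns into only $n/k$ draws from the product.

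We ask when splitting can be beaten, and by how much. There turn out to be exactly two obstructions. The first is spectral: the output cannot carry more Fisher information than the input. The second is combinatorial: certain sets of entries of a row cannot be released together without being recognized.

### 1.1. Related work

Our criterion is Le Cam's deficiency [6]. Its value for Gaussian shift experiments is classical [7] and has the form of our Theorem 1(i). Sample amplification [8] applies the same criterion to enlarging a sample. We borrow from it the idea of transforming a sufficient statistic and then filling in the data. Data thinning [9] produces independent pieces of an observation by exploiting sufficiency.

The closest results concern the broken sample problem of Bai and Hsing [10]. Jiao, Wu and Xu [11] prove that two shuffled columns can be consistently distinguished from independent columns exactly when the $\chi^2$-information is infinite or the maximal correlation is one. They also treat random subsamples. Those results analyze particular procedures on two columns. We optimize over all procedures and allow any number of columns.

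The maximal correlation ribbon is due to Beigi and Gohari (see [12]), who use it to prove impossibility results for distribution simulation. Fractional colorings are used to separate dependent variables in concentration inequalities [13]. Here they also appear in a converse. Our proofs use Le Cam's convolution method for Poisson approximation [14], rerandomization [15], and random sign perturbations as in [16].

### 1.2. Contribution

1. We determine the rate region for an arbitrary joint law with atomless marginals. The main new object is a family of *visible* hypergraphs, which accounts for everything that the ribbon misses.
2. We compute the limiting minimax error inside the resulting polytope, including at rates where it is positive, and give a condition under which it equals one outside.
3. We give a near-linear-time algorithm with an explicit error bound, under an integrability condition whose exponent cannot be lowered.

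### 1.3. Organization

Section 2 defines the problem and states the results. Section 3 works out examples, and the proofs are in Section 5.

We write $\mathrm{TV}$ for total variation distance and $\|\sigma\|$ for the total variation norm of a complex measure. The number of columns $k\ge2$ is fixed. Positive constants $c,C$ may change from line to line and never depend on $n$.

## 2. The decoupling deficiency

Let $Z=(X_1,\dots,X_k)$ have law $P$ on a product $\mathcal Z=\prod_i\mathcal X_i$ of standard Borel spaces. The marginals $\mu_i$ are assumed atomless throughout. For nonempty $T\subseteq[k]$, let $P_T$ be the marginal on $\mathcal X_T=\prod_{i\in T}\mathcal X_i$, and put $Q_T=\bigotimes_{i\in T}\mu_i$. Let $L_T=dP_T/dQ_T$, with the value $\infty$ on a $Q_T$-null set carrying the singular part of $P_T$.

Fix $\beta\in(0,\infty)^k$ and set $n_i=\lfloor\beta_in\rfloor$. A *procedure* is a Markov kernel $\mathsf K$ from $\mathcal Z^n$ to $\prod_i\mathcal X_i^{n_i}$. Its error at a law $P'$ with marginals $\mu_i'$ is
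$$e_n(\mathsf K,P')=\mathrm{TV}\Big(P'^{\otimes n}\mathsf K,\ \bigotimes_i\mu_i'^{\otimes n_i}\Big).$$

**Definition 1.** Let $\mathcal N_\delta=\{P':\frac12\le dP'/dP\le2,\ \mathrm{TV}(P',P)\le\delta\}$. The *decoupling deficiency* at $P$ is
$$\mathfrak d(\beta)=\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \inf_{\mathsf K}\ \sup_{P'\in\mathcal N_\delta}e_n(\mathsf K,P').$$

The procedure may depend on $P$, but not on $P'$. The function $\mathfrak d$ is nondecreasing in each $\beta_i$, and splitting gives $\mathfrak d(\beta)=0$ when $\sum_i\beta_i\le1$.

**Remark.** Some uniformity in $P'$ is needed, since otherwise a procedure could ignore the data and sample from the $\mu_i$. On the other hand, for fixed $\delta>0$ the worst error cannot tend to zero at any rate with $\sum_i\beta_i>1$ (Appendix E). This is why the neighborhoods shrink.

### 2.1. Two regions and their properties

**Definition 2.** On $\mathcal H=\bigoplus_iL^2(\mu_i)$, let $\mathsf A_\beta$ be the positive operator with
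$$\langle f,\mathsf A_\beta f\rangle=\mathrm{Var}\Big(\sum_i\sqrt{\beta_i}\,f_i(X_i)\Big).$$
The *maximal correlation ribbon* [12] is $\mathcal S=\{\beta\ge0:\|\mathsf A_\beta\|\le1\}$.

A *pattern* is a nonempty family $H$ of nonempty subsets of $[k]$ that contains $\{i\}$ for each $i$ in its union $V(H)$. Its members of size at least two are its *edges*. A subset of $V(H)$ is *independent* if it contains no edge. Let $\mathcal C_H$ be the set of $\beta\ge0$ for which some random independent set $S$ satisfies
$$\Pr(i\in S)=\beta_i\quad\text{for all }i\in V(H).$$

Introduce the classes of scores
$$\mathcal W_{T,n}=\Big\{w:\mathcal X_T\to[0,1]\ :\ \int w^2\,dQ_T\le n^{-|T|}\Big\}.$$
From independent columns of length $n$ one can assemble $n^{|T|}$ points of $\mathcal X_T$. The squared scores of all these points sum to at most one in expectation. For measurable $A\subseteq\mathcal Z$, put
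$$\mathrm{cap}_H(A)=\sup_{n\ge1}\ \sup_{w_T\in\mathcal W_{T,n}}\ n\int_A\min_{T\in H}w_T(z_T)\,dP(z).$$

**Definition 3.** The pattern $H$ is *visible* if $\limsup_{P(A)\to0}\mathrm{cap}_H(A)>0$. It is *strongly visible* if $\mathrm{cap}_H(\mathcal Z)=\infty$. The *decoupling polytope* is
$$\mathcal C=\bigcap_{H\text{ visible}}\mathcal C_H .$$

The set function $\mathrm{cap}_H$ is subadditive, and $\mathcal Z$ can be cut into finitely many sets of arbitrarily small probability. Hence strong visibility implies visibility. Patterns without edges are strongly visible, by the choice $w_i=n^{-1/2}$, so $\mathcal C\subseteq[0,1]^k$.

For $|T|\ge2$ write $p_T=|T|/(|T|-1)$. Call $T$ *integrable* if $\int L_T^{p_T}dQ_T<\infty$. This permits a singular part. The following criteria are proved in Appendix A.

**Proposition 1.**

(i) *If $P$-almost every $z$ has $L_T(z_T)<\infty$ for some integrable edge $T$ of $H$, then $H$ is not visible.*

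(ii) *If $P(L_T=\infty\text{ for every edge }T\text{ of }H)>0$, then $H$ is strongly visible.*

(iii) *The pattern $\{\{i\},\{j\},\{i,j\}\}$ is strongly visible if $\chi^2(P_{ij}\|Q_{ij})=\infty$, and is not visible otherwise.*

### 2.2. The rate region

Write
$$\mathfrak g(\lambda_1,\dots,\lambda_r)=\mathrm{TV}\big(N(0,\mathrm{diag}(\lambda_1,\dots,\lambda_r)),\,N(0,I_r)\big),$$
with value zero when $r=0$.

**Theorem 1.** *Let $P$ be any law with atomless marginals, and let $\beta\in(0,\infty)^k$.*

(i) *Suppose $\beta\in q\,\mathcal C$ for some $q<1$. Then the spectrum of $\mathsf A_\beta$ above one consists of finitely many eigenvalues $\lambda_1,\dots,\lambda_r$, counted with multiplicity, and*
$$\mathfrak d(\beta)=\mathfrak g(\lambda_1,\dots,\lambda_r).$$

(ii) *If $\beta\notin\mathcal C$, then $\mathfrak d(\beta)>0$. If $\beta\notin\mathcal C_H$ for a strongly visible $H$, then $\mathfrak d(\beta)=1$.*

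(iii) *If $\beta\notin\mathcal S$, then $\mathfrak d(\beta)>0$.*

*In particular, $\mathfrak d$ vanishes on $q(\mathcal S\cap\mathcal C)$ for every $q<1$ and is positive outside $\mathcal S\cap\mathcal C$.*

The proof is in Appendices B–E. By Proposition 1, the two notions of visibility coincide when $k=2$ and when every $T$ is integrable. In those cases Theorem 1 gives $\mathfrak d$ at every positive rate vector off the boundary of $\mathcal C$.

### 2.3. A rank-based algorithm and its convergence rate

The procedure behind Theorem 1 uses the center $P$. We remove this dependence under the following assumption.

**(A)** For every $T$ with $|T|\ge2$, $P_T\ll Q_T$ and $L_T\in L^{p_T}(Q_T)$.

Under (A), Proposition 1 gives $\mathcal C=[0,1]^k$. Order each $\mathcal X_i$ through a fixed Borel injection into $\mathbb R$. Given $\beta$ and $q\in(0,1)$, set
$$a=q^{1/3},\qquad\gamma=\frac{1-a}{k+3},\qquad t_1=(a+\gamma)n,\qquad\theta_i=\frac{\beta_in}{at_1},\qquad K=\lfloor n^{1/4}\rfloor .$$
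View $\mathbb R^{kK}$ as $k$ blocks of length $K$. Let $\Theta$ multiply block $i$ by $\theta_i$, and let $J$ subtract from each block its average.

**Algorithm 1.** *Input:* $n$ rows, $\beta$ and $q$. Steps 1–3 use disjoint rows.

1. Use $\lfloor\gamma n\rfloor$ rows to cut each $\mathcal X_i$ at its empirical quantiles into $K$ cells.
2. Use $\lfloor\gamma n\rfloor$ rows to compute the relative frequency table $\hat p_{ij}$ of each pair of columns. Let $\hat\Gamma$ have diagonal blocks $I/K$ and off-diagonal blocks $\frac a{a+\gamma}\hat p_{ij}$.
3. Form a pool for each column. All pools receive their entries from the same $\mathrm{Poi}(an)$ rows. Each pool also receives its entries from $\mathrm{Poi}(\gamma n)$ rows reserved for it alone. Let $\mathbf N\in\mathbb R^{kK}$ be the vector of cell counts.
4. Draw $G\sim N\big(0,\,t_1(\Theta/K-\Theta J\hat\Gamma J\Theta)\big)$. Round $\Theta(J\mathbf N+t_1\mathbf 1/K)+G$ to the nearest integer vector $\mathbf M$.
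5. In each cell, keep a uniformly random subset of the size prescribed by $\mathbf M$.

*Output:* $n_i$ randomly chosen points from what remains of pool $i$, in random order. If a step cannot be carried out, the output is arbitrary.

Let $\varpi_T(h)$ be the supremum of $\|L_T-\bar L_T\|_{p_T}$, where $\bar L_T$ is the cellwise $Q_T$-average of $L_T$ for a product of partitions into intervals of marginal mass at most $h$. Under (A), $\varpi_T(h)\to0$ as $h\to0$. To see this, transform the marginals to uniform ones and approximate $L_T$ by continuous functions.

**Theorem 2.** *For every $P$ satisfying (A) and $\beta\in q\,\mathcal S$, the error of Algorithm 1 at $P$ is at most*
$$C\Big(n^{-1/8}+\sum_{|T|\ge2}\varpi_T(2/K)\Big),$$
*where $C$ depends only on $k,\beta,q$. The algorithm uses $O(n\log n)$ comparisons, arithmetic operations and random draws.*

The proof is in Appendix F.

### 2.4. The proportionality parameter $\alpha$

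The FR estimator of the GMI calls for $\lfloor\alpha n\rfloor$ draws from $P_{XY}$ and, independently, $\lfloor\beta n\rfloor$ draws from $P_X\otimes P_Y$. In this subsection $\alpha,\beta>0$ are scalars. This is our problem for the three columns $((X,Y),X,Y)$ at rates $(\alpha,\beta,\beta)$. Denote its deficiency by $\mathfrak d(\alpha,\beta)$, and put $\chi^2=\chi^2(P_{XY}\|P_X\otimes P_Y)$.

**Corollary 1.**

(i) *Suppose $\chi^2<\infty$ and $\alpha+\beta<1$. Let $\rho_1\ge\rho_2\ge\cdots$ be the singular values of $f\mapsto\mathbb E[f(X)\mid Y]$ on centered functions. Then $\mathfrak d(\alpha,\beta)$ equals $\mathfrak g$ evaluated at those numbers $\alpha+\beta(1+\rho_j)$ that exceed one.*

(ii) *Suppose $\chi^2=\infty$. Then $\mathfrak d(\alpha,\beta)=0$ if $\alpha+2\beta\le1$, and $\mathfrak d(\alpha,\beta)=1$ otherwise.*

*Proof.* Number the columns $0,1,2$. In case (i), no visible pattern has the edge $\{1,2\}$. Mixing the sets $\{0\}$ and $\{1,2\}$ shows that $(\alpha,\beta,\beta)\in(\alpha+\beta)\mathcal C$. The nonzero spectrum of $\mathsf A$ is that of $\alpha I+\beta(\mathbb E[\cdot|X]+\mathbb E[\cdot|Y])$ on centered functions in $L^2(P_{XY})$. The spectrum above one of the sum of these two projections consists of the numbers $1+\rho_j$ with $\rho_j>0$. Apply Theorem 1(i).

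In case (ii), splitting handles $\alpha+2\beta\le1$. The triangle on $\{0,1,2\}$ is strongly visible. Indeed, use the scores from the proof of Proposition 1(iii), together with $w_0=n^{-1/2}$ and $w_{0i}=\mathbf 1\{L_{0i}=\infty\}$, which equals one $P$-almost surely. Apply Theorem 1(ii). ∎

By monotonicity, the allocation $\alpha+\beta=1$ used in [1] has positive deficiency for every dependent pair, whatever replaces the shuffle. This does not contradict consistency of the FR estimator, which is a much weaker property. At allocations with zero deficiency, every two-sample statistic can be given its ideal distribution to any prescribed accuracy.

## 3. Examples

**Gaussian columns.** Let $P=N(0,\Sigma)$ on $\mathbb R^k$, where $\Sigma$ is a nonsingular correlation matrix. Then $\int L_T^p\,dQ_T$ is finite exactly when $p\Sigma_T^{-1}-(p-1)I$ is positive definite. For $p=p_T$ this says $\lambda_{\max}(\Sigma_T)<|T|=\mathrm{tr}\,\Sigma_T$, which always holds. So (A) is satisfied.

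With $D=\mathrm{diag}(\beta)$, the ribbon is $\{\beta:D^{1/2}\Sigma D^{1/2}\preceq I\}$ [12]. The threshold for equal rates is therefore $1/\lambda_{\max}(\Sigma)$. For $\Sigma_{ij}=r^{|i-j|}$ it is at least $(1-|r|)/(1+|r|)$ for every $k$, compared with $1/k$ for splitting.

**Every hypergraph occurs.** Let $H$ be a pattern with $V(H)=[k]$. Independently for each edge $T$, take $(U_{T,i})_{i\in T}$ uniform on $(\mathbb R/\mathbb Z)^T$ subject to having sum zero. Let $X_i$ consist of a private uniform variable and all $U_{T,i}$ with $T\ni i$. Call this law $P_0$, and put $P=(1-\epsilon)Q_{[k]}+\epsilon P_0$, where $0<\epsilon\le1$.

Proposition 1(ii) shows that $H$ is strongly visible. A set $T$ containing no edge of $H$ has $L_T=1$, so it is not an edge of any visible pattern. Hence $\mathcal C=\mathcal C_H$, however small $\epsilon$ is.

For instance, let the edges be all triples. The columns are then pairwise independent, so $\mathcal S=[0,1]^k$. Nevertheless, at equal rates $b$ the deficiency is zero for $b<2/k$ and one for $b>2/k$.

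**The exponent in (A) is sharp.** For $j\ge1$ put $I_j=(2^{-j},2^{1-j}]$, $r_j=2^{-j}/j$ and $m_j=j^32^j$. The set
$$E_j=\Big\{z\in I_j^k:\ 2^j\sum_iz_i\bmod1\in[0,j^{-3k}]\Big\}$$
has volume $m_j^{-k}$. Let $P$ give weight $r_j$ to the uniform law on $E_j$, and the remaining weight $1-\log2$ to the uniform law on $[0,1]^k$. Its marginal densities are bounded above and below.

Every proper subset $T$ with $|T|\ge2$ is integrable, because $\sum_jj^{-p_T}<\infty$. Also $L_{[k]}\in L^p$ for every $1\le p<k/(k-1)$, because $\sum_jr_j^pm_j^{k(p-1)}<\infty$. Now take $n=m_j$, $w_{[k]}=c\mathbf 1_{E_j}$ and $w_i=cj^{-3/2}\mathbf 1_{I_j}$. These scores show that the pattern with the single edge $[k]$ has capacity at least $c\sqrt j$ for every $j$. Thus $\mathfrak d(\beta)=1$ whenever $\sum_i\beta_i>k-1$.

## 4. Conclusion

The rates at which a dependent sample can be converted into independent marginal samples form the intersection of the maximal correlation ribbon and a hypergraph polytope. Inside the polytope, the smallest attainable error is an explicit finite-dimensional Gaussian distance.

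We have not determined the deficiency on the boundary of the polytope, or its exact positive value when all violated visible patterns fail to be strongly visible. Growing $k$ and efficient procedures outside assumption (A) also remain open.

## 5. Appendices

Appendix A proves Proposition 1, and Appendix B contains three lemmas. Appendix C proves the upper bound in Theorem 1, and Appendices D and E prove the lower bounds. Appendix F proves Theorem 2.

### 5.1. Appendix A: Proposition 1

(i) For an integrable edge $T$, let $\ell_{T,A}$ be the $Q_T$-density of the $T$-marginal of $P$ restricted to $A\cap\{L_T<\infty\}$. We have $0\le\ell_{T,A}\le L_T$ and $\int\ell_{T,A}\,dQ_T\le P(A)$. Hence $\|\ell_{T,A}\|_{p_T}\to0$ as $P(A)\to0$. Each $w\in\mathcal W_{T,n}$ satisfies $\|w\|_{|T|}\le1/n$. Hölder's inequality gives $\mathrm{cap}_H(A)\le\sum_T\|\ell_{T,A}\|_{p_T}$, the sum being over integrable edges.

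(ii) Take $w_i=n^{-1/2}$ and, for edges, $w_T=\mathbf 1\{L_T=\infty\}$. Let $n\to\infty$.

(iii) The finite case follows from (i). In the infinite case, $\int f\,dP_{ij}$ is unbounded over bounded $f\ge0$ with $\|f\|_{L^2(Q_{ij})}\le1$. Take $w_i=w_j=n^{-1/2}$ and $w_{ij}=f/n$. For large $n$ their minimum is $f/n$. ∎

### 5.2. Appendix B: Auxiliary lemmas

For a finite positive measure $R$ on $\mathcal Z$, put
$$\|R\|_{T,n}=\sup_{w\in\mathcal W_{T,n}}n\int w(z_T)\,dR .$$

A *configuration* is a $k$-tuple of finite multisets, one in each $\mathcal X_i$. Complex measures on configurations form a commutative Banach algebra under the convolution $*$ induced by superposition. Its unit is $\delta_\emptyset$. Let $\delta_{i,x}$ be the point mass at the configuration consisting of the single point $x$ in column $i$.

Fix $\gamma>0$, and let $\Pi$ be the law of independent Poisson processes with intensities $\gamma n\mu_i$. For a complex measure $\sigma$ on $\mathcal X_T$, define
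$$D_T(\sigma)=\int\mathop{*}_{i\in T}(\delta_{i,z_i}-\delta_\emptyset)\,d\sigma(z_T),\qquad[\sigma]_T=n\,\|D_T(\sigma)*\Pi\| .$$

Fix finite partitions of the $\mathcal X_i$ into cells of positive mass. Let $\Psi$ resample each point of a configuration independently from $\mu_i$ conditioned on its cell. Then $\Psi$ is a contraction, respects convolution, and fixes $\Pi$. Moreover $\Psi D_T(\sigma)=D_T(\bar\sigma)$, where $\bar\sigma$ has the same cell masses as $\sigma$ and a cellwise constant $Q_T$-density.

**Lemma 1.** *Let $s=|T|\ge1$. The constants below depend only on $k$ and $\gamma$.*

(a) *We have $[\sigma]_T\le Cn\|\sigma\|$, $\ [\ell Q_T]_T\le Cn^{1-s/2}\|\ell\|_2$, and $[\bar\sigma]_T\le[\sigma]_T$.*

(b) *If $s\ge2$, then $[\ell Q_T]_T\le C\|\ell\|_{p_T}$.*

(c) *If $|\sigma|\le R_T$ and $\|R\|_{T,n}\le\eta\le1$, then $[\sigma]_T\le C\sqrt\eta$.*

(d) *Let $(Z_j,S_j,\zeta_j)$ be i.i.d., where $Z_j$ has a law absolutely continuous with respect to $P$, $S_j\subseteq[k]$ and $|\zeta_j|\le1$. Let $N\sim\mathrm{Poi}(t)$ be independent of them, with $t\le n$. Let $\mathbf Y$ consist of the entries $Z_{j,i}$ with $j\le N$ and $i\in S_j$. Put*
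$$\nu=\mathbb E\Big[\prod_{j\le N}\zeta_j;\ \mathbf Y\in\cdot\Big],\qquad\sigma_T=\mathbb E[\zeta;\ T\subseteq S,\ Z_T\in\cdot\,].$$
*Then $\|(\nu-\Psi\nu)*\Pi\|\le\sum_{T\ne\emptyset}[\sigma_T-\bar\sigma_T]_T$.*

*Proof.* (a) The first bound is immediate, and the third follows by applying $\Psi$. Let $\mathcal P_i$ be the Poisson processes defining $\Pi$. By Mecke's formula, $D_T(\ell Q_T)*\Pi$ has density
$$(\gamma n)^{-s}\int\ell\ d\bigotimes_{i\in T}(\mathcal P_i-\gamma n\mu_i)$$
with respect to $\Pi$. Its second absolute moment is $(\gamma n)^{-s}\|\ell\|_2^2$.

(b) Put $p=p_T$ and $b=n^{s-1}\|\ell\|_p$. Apply the first bound of (a) where $|\ell|>b$, and the second elsewhere. This gives
$$Cn\,b^{1-p}\|\ell\|_p^p+Cn^{1-s/2}\big(b^{2-p}\|\ell\|_p^p\big)^{1/2}=2C\|\ell\|_p .$$

(c) Let $\ell=dR_T/dQ_T\in[0,\infty]$, $w=\min(1,\ell/n^{s-1})$ and $b=n\int w\,dR_T$. Then $n^s\int w^2dQ_T\le b$. If $b>1$, testing with $w/\sqrt b$ gives $\sqrt b\le\eta$, a contradiction. Thus $w\in\mathcal W_{T,n}$ and $b\le\eta$. Consequently
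$$nR_T(\ell>n^{s-1})\le\eta,\qquad\int_{\ell\le n^{s-1}}\ell^2\,dQ_T\le n^{s-2}\eta .$$
Apply (a) to the two corresponding parts of $\sigma$.

(d) We have $\nu=\exp(t(\Gamma-\delta_\emptyset))$, where
$$\Gamma=\mathbb E\Big[\zeta\mathop{*}_{i\in S}\delta_{i,X_i}\Big]=(\mathbb E\zeta)\delta_\emptyset+\sum_{T\neq\emptyset}D_T(\sigma_T).$$
For $0\le r\le1$, the measure $\Gamma_r=r\Gamma+(1-r)\Psi\Gamma$ has norm at most one. Hence so does $\exp(t(\Gamma_r-\delta_\emptyset))$. Convolve the identity
$$\nu-\Psi\nu=t\int_0^1\exp(t(\Gamma_r-\delta_\emptyset))*(\Gamma-\Psi\Gamma)\,dr$$
with $\Pi$ and take norms. ∎

A *rule* $\pi$ is a Markov kernel that assigns to a row $z$ a random set $S\subseteq[k]$ of entries to release. Write $\pi_T(z)=\Pr(T\subseteq S\mid z)$. Put
$$\omega(A)=\sum_{H\text{ not visible}}\mathrm{cap}_H(A).$$
Then $\omega(\mathcal Z)<\infty$, and $\omega(A)\to0$ as $P(A)\to0$.

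**Lemma 2.** *For every $\theta\in\mathcal C$, $n\ge1$ and measurable $A$, there is a rule on $A$ with $\pi_i\le\theta_i$ and*
$$\|(\theta_i-\pi_i)\mathbf 1_AP\|_{\{i\},n}\le\omega(A),\qquad\|\pi_T\mathbf 1_AP\|_{T,n}\le\omega(A)\quad(|T|\ge2).$$

*Proof.* Fix a pattern $H$ that is not visible. The families $(u_T)_{T\in H}$ of nonnegative functions on $A$ with sum one form a convex, weak-$*$ compact subset of $L^\infty(P|_A)^H$. The expression
$$n\sum_{T\in H}\int_Au_T(z)\,w_T(z_T)\,dP$$
is affine and continuous in $u$. It is affine in $w$, which ranges over the convex set $\prod_T\mathcal W_{T,n}$. The minimax theorem [17] therefore permits exchanging $\min_u$ and $\sup_w$. For fixed $w$, the minimum is $n\int_A\min_Tw_T\,dP$. Hence some family $u^H$ satisfies
$$\sum_{T\in H}\|u_T^H\mathbf 1_AP\|_{T,n}\le\mathrm{cap}_H(A).$$

Given $z$, choose one member of each such $H$, taking $T$ with probability $u_T^H(z)$. Call the chosen sets *exempt*. Let $V_0$ consist of those $i$ for which $\{i\}$ is not exempt. If $V_0$ is empty, release nothing.

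Otherwise, the nonempty subsets of $V_0$ that are not exempt form a pattern $H_0$. It has no exempt member, so it must be visible. Thus $\theta\in\mathcal C_{H_0}$, and we release a random independent set of $H_0$ with inclusion probabilities $\theta_i$, $i\in V_0$.

Now $\theta_i-\pi_i$ is $\theta_i$ times the probability that $\{i\}$ is exempt. A set $T$ with $|T|\ge2$ is contained in the released set only if it is exempt. The probability that any given $T$ is exempt is at most $\sum_Hu_T^H(z)$. Both bounds follow. ∎

**Lemma 3.** *If $\theta\in q'\mathcal C$ with $0<q'<1$, there is a rule $\pi$ on $\mathcal Z$ with the following properties.*

(a) *Almost everywhere, $\pi_i=\theta_i$, and $\pi_T=0$ on $\{L_T=\infty\}$.*

(b) *For $|T|=2$, the $T$-marginal of $\pi_TP$ has a density $\ell_T\in L^2(Q_T)$.*

(c) *Almost everywhere, $\mathrm{Var}(\sum_{i\in S}b_i\mid z)\ge(1-q')\sum_i\theta_ib_i^2$ for all $b\in\mathbb R^k$.*

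*Proof.* Apply Lemma 2 to $\theta/q'$ and $A=\mathcal Z$. Take a weak-$*$ subsequential limit of the rules as $n\to\infty$.

Testing with $w=n^{-1/2}$ shows that the limit has inclusion probabilities $\theta_i/q'$. Testing with $\mathbf 1\{L_T=\infty\}$ gives the second assertion of (a). For $|T|=2$, test with $f/n$, where $f\ge0$ is bounded and $\|f\|_{L^2(Q_T)}\le1$. This gives $\int f\pi_T\,dP\le\omega(\mathcal Z)$ in the limit, and (b) follows by duality.

Finally, retain each released entry independently with probability $q'$. This gives inclusion probabilities $\theta_i$ and only decreases each $\pi_T$. The thinning alone contributes the variance in (c). ∎

### 5.3. Appendix C: Upper bound in Theorem 1(i)

Fix $a\in(\sqrt q,1)$ and $\eta>0$. Put $\theta=\beta/a^2$, $q'=q/a^2$, $t=an$ and $\gamma=(1-a)/(k+2)$. Let $\pi$ be given by Lemma 3. We will release entries according to a modification of $\pi$, and reweight the random selection so that it cancels the correlations among the columns.

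**Step 1: The Gaussian model.** Let $(Z,S)$ be generated by $P$ and $\pi$. For $f\in\mathcal H$, define the following elements of its $L^2$ space:
$$Uf=\sum_{i\in S}f_i(X_i),\qquad Wf=\sum_i\theta_i\big(f_i(X_i)-\mu_if_i\big),\qquad Vf=Uf-Wf .$$
Since $\mathbb E[Vf\mid Z]$ is constant, the ranges of $V$ and $W$ are orthogonal. Let $\Theta$ multiply the $i$th component of $\mathcal H$ by $\theta_i$. Lemma 3 gives
$$U^*U=\Theta+\Lambda,\qquad W^*W=\Theta^{1/2}\mathsf A_\theta\Theta^{1/2},\qquad\mathsf B:=V^*V\succeq(1-q')\Theta ,$$
where $\Lambda$ is Hilbert–Schmidt, with off-diagonal kernels $\ell_{ij}$.

Since $U^*U=\mathsf B+W^*W$, the operator $\mathsf A_\theta$ is bounded above by $q'I$ plus a compact operator. The essential spectrum of $\mathsf A_\beta=a^2\mathsf A_\theta$ thus lies in $[0,q]$. This proves the spectral assertion of the theorem.

Let $h(x)=1-x$ for $x<1$ and $h(x)=\eta$ for $x\ge1$. Set $\mathsf B'=\Theta^{1/2}h(\mathsf A_\theta)\Theta^{1/2}$. Both $\mathsf B$ and $\mathsf B'$ are bounded, positive and boundedly invertible. Their difference is $\Lambda$ plus an operator of finite rank, so it is Hilbert–Schmidt. By the Feldman–Hájek theorem [18], centered Gaussian sequences with two such covariance operators have equivalent laws.

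Let $\mathbb G$ be an isonormal Gaussian process on the $L^2$ space of $(Z,S)$. Choose an orthonormal basis $(e_l)$ of $\mathcal H$ consisting of bounded functions, and put $\xi_l=\mathbb G(Ve_l)$. Let $F_\infty(\xi)$ be the density that changes the covariance of $\xi$ from $\mathsf B$ to $\mathsf B'$.

The process $\mathbb G(W\cdot)$ is independent of $\xi$. After reweighting by $F_\infty$, the process $\mathbb G(U\cdot)$ is therefore centered Gaussian with covariance
$$\Theta^{1/2}\big(\mathsf A_\theta+h(\mathsf A_\theta)\big)\Theta^{1/2}.$$
Its distance from the Gaussian process with covariance $\Theta$ is $g'=\mathfrak g((\lambda'_l+\eta)_l)$, where the $\lambda_l'$ are the eigenvalues of $\mathsf A_\theta$ in $[1,\infty)$. The spectrum of $\mathsf A_\beta$ is discrete near one, so
$$g'\to\mathfrak g(\lambda_1,\dots,\lambda_r)\quad\text{as }a\uparrow1,\ \eta\downarrow0.\tag{1}$$

By martingale convergence and smoothing, there are $m$ and a nonnegative $F\in C_c^\infty(\mathbb R^m)$ with $\mathbb EF(\xi_1,\dots,\xi_m)=1$ and $\mathbb E|F-F_\infty|\le\eta$. After reweighting by $F$, every finite-dimensional law of $\mathbb G(U\cdot)$ is within $g'+\eta$ of the corresponding Gaussian law with covariance $\Theta$.

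**Step 2: The procedure.** Let $A_n=\bigcup_T\{\sqrt n<L_T<\infty\}$. Then $P(A_n)\to0$, so $\omega(A_n)\to0$. Let $\pi^n$ equal $\pi$ off $A_n$, and the rule of Lemma 2 for $(\theta,n,A_n)$ on $A_n$. For $l\le m$, set
$$b_l=\sum_i\theta_i\,\mu_ie_{l,i},\qquad\varphi_{n,l}(z,S)=\sum_i\big(\mathbf 1\{i\in S\}-\pi_i^n(z)\big)e_{l,i}(z_i)+b_l .$$
These functions are uniformly bounded, have conditional mean $b_l$ given $z$, and equal $Ve_l$ off $A_n$.

Let the rows have law $P_n\in\mathcal N_{\delta_n}$, where $\delta_n\to0$ is arbitrary. For the analysis, extend them to an infinite i.i.d. sequence. Under the *base law*, draw $N\sim\mathrm{Poi}(t)$ and $S_j\sim\pi^n(\cdot\mid Z_j)$ independently. Put
$$\xi^n=t^{-1/2}\Big(\sum_{j\le N}\varphi_n(Z_j,S_j)-tb\Big).$$

The procedure draws $(N,S_1,\dots,S_N)$ from its conditional base law given the rows, reweighted by $F(\xi^n)\mathbf 1\{N\le(a+\gamma)n\}$ and normalized. If the normalizer is zero, it acts arbitrarily. It releases the selected entries, which form a configuration $\mathbf Y$. It then adds to each column the entries of $\mathrm{Poi}(\gamma n)$ separate rows, taken from beyond position $(a+\gamma)n$. Enough rows are available with probability tending to one. Finally it outputs $n_i$ random entries of column $i$ in random order. None of these steps uses $P_n$.

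We claim that the normalizer tends to one in probability. Up to an error with conditional second moment $O(t^{-1/2})$, the vector $\xi^n$ equals
$$t^{-1/2}\sum_{j\le\lfloor t\rfloor}\big(\varphi_n(Z_j,S_j)-b\big)+b\,\frac{N-t}{\sqrt t}.$$
The two terms are conditionally independent. The first has conditionally independent, centered, bounded summands, and its conditional covariance converges in probability by the law of large numbers. So the conditional law of $\xi^n$ converges weakly, in probability, to that of $(\xi_1,\dots,\xi_m)$. This proves the claim.

The normalizer is bounded, so it also converges in $L^1$. Hence the released columns have a law within $o(1)$ of $\nu_n*\Pi$, where
$$\nu_n=\mathbb E_{\rm base}[F(\xi^n);\ \mathbf Y\in\cdot\,].$$

From here on, $\Pi$, $\Psi$ and $[\cdot]_T$ refer to the marginals $\mu_{n,i}$ of $P_n$. The densities $d\mu_{n,i}/d\mu_i$ lie in $[\frac12,2]$ and tend to one in $L^1$. Thus the $L^2$ norms and the quantities $\|\cdot\|_{T,n}$ change by bounded factors only.

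**Step 3: Only finitely many cell counts matter.** We show that
$$\limsup_n\|(\nu_n-\Psi\nu_n)*\Pi\|\tag{2}$$
can be made arbitrarily small by the choice of the partitions.

Write $F(x)=\int\hat F(v)e^{\mathrm iv\cdot x}dv$, with $\hat F$ integrable. Then
$$\nu_n=\int\hat F(v)\,e^{-\mathrm i\sqrt t\,v\cdot b}\,\nu_{n,v}\,dv,$$
where $\nu_{n,v}$ is the measure of Lemma 1(d) with $\zeta=\exp(\mathrm iv\cdot\varphi_n/\sqrt t)$. Fix $v$. Let $\mathrm{dist}(f)$ denote the $L^2$ distance from $f$ to the cellwise constant functions. We bound each term $[\sigma_T-\bar\sigma_T]_T$.

*Case $T=\{i\}$.* The $\mu_{n,i}$-density of $\sigma_T$ is
$$\theta_i-\mathbb E[\theta_i-\pi_i^n(Z)\mid X_i]+\mathbb E[(\zeta-1)\mathbf 1\{i\in S\}\mid X_i].$$
The constant cancels in $\sigma_T-\bar\sigma_T$. The second term contributes $o(1)$ by Lemmas 2 and 1(c). The third term, multiplied by $\sqrt t$, is uniformly bounded. It converges in $L^1$, hence in $L^2$, to
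$$h_i=\mathrm i\,\mathbb E_{P,\pi}\Big[\mathbf 1\{i\in S\}\sum_lv_lVe_l\ \Big|\ X_i\Big].$$
By Lemma 1(a), it contributes at most $C\,\mathrm{dist}(h_i)+o(1)$.

*Case $|T|\ge2$.* Rows in $A_n$ contribute $o(1)$, again by Lemmas 2 and 1(c). Consider the other rows. If $|T|=2$, their part of $\sigma_T$ has a density dominated by $C\ell_T$, which converges in $L^2$ to $\ell_T$. It contributes at most $C\,\mathrm{dist}(\ell_T)+o(1)$. If $|T|\ge3$, Lemma 3(a) shows that the density is dominated by $CL_T\mathbf 1\{L_T\le\sqrt n\}$. Its $L^2$ norm is $O(n^{1/4})$, so it contributes $O(n^{-1/4})$.

Take a sequence of partitions along which $\mathrm{dist}(f)\to0$ for every square-integrable $f$. Since $\|\nu_{n,v}\|\le1$, dominated convergence in $v$ shows that (2) tends to zero.

**Step 4: The cell counts.** Fix the partitions. For each cell $E\subseteq\mathcal X_i$, center the count of $\mathbf Y$ at $\theta_it\mu_{n,i}(E)$ and divide by $\sqrt t$. Testing Lemma 2 with $w=n^{-1/2}$ shows that the resulting variable has mean $O(\omega(A_n))=o(1)$ under the base law.

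By the central limit theorem for compound Poisson sums, these variables and $\xi^n$ converge jointly to the variables $\mathbb G(U\mathbf 1_E)$ and $(\xi_1,\dots,\xi_m)$. Under $\nu_n$, whose mass tends to one, the standardized counts therefore converge to the reweighted law of Step 1. Independent $\mathrm{Poi}(\theta_it\mu_{n,i}(E))$ counts, standardized in the same way, converge to the Gaussian law with covariance $\Theta$.

The two limits are within $g'+\eta$ in total variation. We can thus couple the two count vectors so that they differ by $o(\sqrt n)$ outside an event of probability $g'+\eta+o(1)$. Now add the independent counts from $\Pi$, and use
$$\mathrm{TV}(\mathrm{Poi}(x)+j,\mathrm{Poi}(x))\le|j|/\sqrt x .$$
The resulting count vectors are within $g'+\eta+o(1)$ in total variation.

Given its counts, a configuration drawn from $\Psi\nu_n*\Pi$ has independent points with the correct law in each cell. By Step 3, the released columns are therefore asymptotically within $g'+\eta$ of independent Poisson processes with intensities $(\theta_it+\gamma n)\mu_{n,i}$. Since $\theta_it=\beta_in/a$, these processes have at least $n_i$ points with probability tending to one.

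Thus the limiting error is at most $g'+\eta$ along every sequence $P_n\in\mathcal N_{\delta_n}$ with $\delta_n\to0$. If $\mathfrak d(\beta)$ exceeded $g'+\eta$, we could choose $P_{n}\in\mathcal N_{1/j}$ at the $j$th term of a subsequence so as to violate this. Hence $\mathfrak d(\beta)\le g'+\eta$, and (1) completes the proof. ∎

### 5.4. Appendix D: Lower bounds in Theorem 1(i) and (iii)

Let $f^1,\dots,f^r\in\mathcal H$ be orthonormal, with centered components, and suppose that $\langle f^l,\mathsf A_\beta f^{l'}\rangle=\lambda_l\mathbf 1\{l=l'\}$ with all $\lambda_l>1$. For (i) we take the eigenvectors. For (iii), one such vector exists because $\|\mathsf A_\beta\|>1$. It suffices to prove $\mathfrak d(\beta)\ge\mathfrak g(\lambda_1,\dots,\lambda_r)$.

Put $g_l=\sum_i\sqrt{\beta_i}f_i^l(X_i)$ and $\vartheta(P')=\int g\,dP'\in\mathbb R^r$. Consider the laws $P_{n,h}=(1+h/\sqrt n)P$, with $h$ bounded and centered. Each lies in $\mathcal N_\delta$ for large $n$. The efficient influence function of $\vartheta$ for these paths is $g$, which has covariance $\mathrm{diag}(\lambda)$. Let
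$$E=\Big\{x:\sum_l(1-1/\lambda_l)x_l^2\le\sum_l\log\lambda_l\Big\}.$$
This set is closed, convex and symmetric. The local asymptotic minimax theorem [19, Theorem 25.21] therefore gives, for any randomized estimators $\hat\vartheta_n$,
$$\sup_{I\text{ finite}}\ \liminf_n\ \max_{h\in I}\ \Pr{}_{P_{n,h}}\big(\sqrt n(\hat\vartheta_n-\vartheta(P_{n,h}))\notin E\big)\ \ge\ N(0,\mathrm{diag}\,\lambda)(E^c).$$

Apply this to the following function of the output of a procedure: $\hat\vartheta_{n,l}$ is the sum over $i$ of $\sqrt{\beta_i}$ times the average of $f_i^l$ in column $i$. For an ideal output, the scaled error converges to $N(0,I_r)$ under each $P_{n,h}$, by the Lindeberg theorem. For the actual output, probabilities change by at most the error of the procedure. Hence
$$\mathfrak d(\beta)\ge N(0,I_r)(E)-N(0,\mathrm{diag}\,\lambda)(E).$$
The right side is $\mathfrak g(\lambda_1,\dots,\lambda_r)$, because $E$ is the set where the first density is at least the second. ∎

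### 5.5. Appendix E: Theorem 1(ii)

We perturb $P$ by signs that vary on a very fine scale. A procedure learns about these signs only at observed points. To reproduce their effect on the marginals it must release observed entries, and if it releases a whole edge from one row, a further sign reveals this.

**The perturbation.** Suppose $\beta\notin\mathcal C_H$. Subsets of independent sets are independent, so separation gives $y_i\in[0,1]$, $i\in V(H)$, such that
$$\sum_{i\in S}y_i\le1\ \text{ for independent }S,\qquad\tau:=\sum_iy_i\beta_i>1 .$$
Put $y_{\{i\}}=y_i$, and $y_T=-k$ for edges $T$. Then
$$\sum_{T\in H,\ T\subseteq S}y_T\le1\quad\text{for every }S\subseteq[k].\tag{3}$$

Fix $\delta>0$, a set $A$ with $P(A)\le\delta$, an integer $n$, and scores $w_T\in\mathcal W_{T,n}$. Put
$$v=\mathbf 1_A\min_{T\in H}w_T,\qquad\kappa=n\int v\,dP,\qquad\psi_T=v/w_T\in[0,1],$$
with $0/0=0$. Fix a procedure whose error is at most $e$ throughout $\mathcal N_\delta$. Constants below depend only on $k$, $\beta$ and $y$.

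Take nested finite partitions of the $\mathcal X_i$, indexed by $m$, that separate points and whose largest cell masses tend to zero. For each $T\in H$, let $\varepsilon_T$ assign independent uniform signs to the product cells of $\mathcal X_T$, independently for different $T$. With $c_0=2^{-k-2}$, define
$$dP^\varepsilon\ \propto\ \prod_{T\in H}\big(1+c_0\psi_T(z)\,\varepsilon_T(z_T)\big)\,dP .$$
The product lies in $[3/4,e^{1/4}]$ and equals one off $A$. It follows that $P^\varepsilon\in\mathcal N_\delta$.

Until the last two steps, $n$ is fixed and $m\to\infty$. For bounded $g$ and nonempty $H'\subseteq H$,
$$\int g\prod_{T\in H'}\varepsilon_T\,dP\to0\quad\text{in }L^2.\tag{4}$$
Indeed, the second moment is at most $\|g\|_\infty^2$ times the probability that two independent rows share a cell in some column. In particular, the normalizer of $P^\varepsilon$ tends to one.

Let $\mathcal L_T$ be the list of all tuples formed by taking one entry from each output column in $T$. Define
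$$\Xi=\sum_{T\in H}y_T\sum_{x\in\mathcal L_T}w_T(x)\varepsilon_T(x),\qquad R=\sum_{T\in H}\sum_{x\in\mathcal L_T}w_T(x)^2 .$$
Let $\mathcal E_m$ be the event that no two entries of an output column share a cell. We compare the *ideal* and *actual* joint laws of the signs and the output. Their distance is at most $e$.

**The ideal law.** Given the signs, the columns are independent samples from the marginals of $P^\varepsilon$. We claim that
$$\Pr(\mathcal E_m)\to1,\qquad\mathbb ER\le C,\qquad\mathbb E\Xi\to c_0\kappa\sum_iy_i\frac{n_i}n,\qquad\limsup_m\mathrm{Var}\,\Xi\le C.\tag{5}$$
The first two statements follow from $dP^\varepsilon/dP\le2$.

For $T=\{i\}$, expanding the density and using (4) gives
$$\int w_i\varepsilon_i\,dP^\varepsilon\to c_0\int w_i\psi_i\,dP=c_0\kappa/n\quad\text{in }L^2 .$$
The conditional variance of the sum over column $i$ is at most $2\beta_i$.

For an edge $T$ and $\emptyset\ne I\subsetneq T$, regard $w_T\varepsilon_T$ as the kernel of an operator $\mathsf O_I:L^2(Q_{T\setminus I})\to L^2(Q_I)$. We have $\|\mathsf O_I\|^4\le\mathrm{tr}(\mathsf O_I\mathsf O_I^*)^2$. This trace is the integral of the product of the kernel at $(x,u),(x,u'),(x',u),(x',u')$. The product has mean zero unless $x,x'$ share a cell or $u,u'$ share a cell. Thus $\mathbb E\|\mathsf O_I\|^4\to0$.

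The marginals of $P^\varepsilon$ have densities at most two with respect to the $\mu_i$. So the mean of the sum over $\mathcal L_T$ tends to zero. In its second moment, two distinct tuples that use the same list positions exactly in the columns of $I$ contribute at most $C\,\mathbb E\|\mathsf O_I\|^2$. Tuples with no common position satisfy the same bound for any such $I$. There are finitely many pairs, since $n$ is fixed. Identical tuples contribute at most $C$ in total. This proves (5).

**The actual law.** With probability tending to one, the observed rows lie in distinct cells in every column. By the product form of $P^\varepsilon$, the actual law is therefore within $o(1)$ of the following one. Draw the rows from $P^{\otimes n}$ and run the procedure. Then draw all signs independently, with mean $c_0\psi_T(Z_j)$ on the cell of $Z_{j,T}$ and mean zero on other cells. If two rows share a cell, use mean zero throughout.

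Let $S_j$ be the set of $i$ for which $Z_{j,i}$ appears in output column $i$. Under the law just described, the rows and output do not depend on $m$. For large $m$, any two of their entries in the same column share a cell only if they are equal. Then, on $\mathcal E_m$, the conditional mean of $\Xi$ given the rows and output is
$$c_0\sum_jv(Z_j)\sum_{T\in H,\ T\subseteq S_j}y_T\ \le\ c_0\Upsilon,\qquad\Upsilon:=\sum_jv(Z_j),\tag{6}$$
by (3). Its absolute value is at most $C\Upsilon$, and the conditional variance is at most $k^2R$. Also $\mathbb E\Upsilon=\kappa$ and $\mathrm{Var}\,\Upsilon\le\kappa$. All these variables are bounded for fixed $n$, so we may pass to the limit in $m$ under expectations.

**Strongly visible patterns.** By subadditivity, some $A$ with $P(A)\le\delta$ has infinite capacity. We can therefore let $\kappa\to\infty$, which forces $n\to\infty$. Consider the event
$$\mathcal E_m\cap\{R\le\kappa\}\cap\{\Xi>c_0\kappa(1+\tau)/2\}.$$
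By (5) and the inequalities of Markov and Chebyshev, its limiting ideal probability is at least $1-C/\kappa$. By (6) and Chebyshev's inequality, its limiting actual probability is at most $C/\kappa$. Thus $e\ge1-C/\kappa$, and $\mathfrak d(\beta)=1$.

**Visible patterns.** After scaling down the scores, a fixed value $\kappa\in(0,1]$ is attained on sets $A$ of arbitrarily small probability. The corresponding integers $n\ge\kappa/P(A)$ are arbitrarily large.

For $M\ge1$, put $\Xi'=\Xi\,\mathbf 1\{\mathcal E_m,\ R\le M\}$. In the limit $m\to\infty$, its ideal mean is at least $c_0\kappa\sum_iy_in_i/n-CM^{-1/2}$, by (5) and Cauchy–Schwarz. Its actual mean is at most $c_0\kappa$, by (6). Both second moments are at most $CM$, so the two means differ by at most $C\sqrt{Me}$. Hence
$$c_0\kappa\Big(\sum_iy_i\frac{n_i}n-1\Big)\le CM^{-1/2}+C\sqrt{Me}.$$
The left side tends to $c_0\kappa(\tau-1)>0$. A large fixed $M$ gives a positive lower bound on $e$ that does not depend on $\delta$. Thus $\mathfrak d(\beta)>0$. ∎

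For the remark after Definition 1, apply the last argument to the complete graph, with $w_i=n^{-1/2}$, $w_{ij}=1/n$ and a fixed set $A$. Then $\kappa=P(A)$ for every $n$.

### 5.6. Appendix F: Theorem 2

The expected number of rows requested is at most $(1-\gamma)n$, so the probability of running out is exponentially small. Also $\theta\in a\mathcal S$. Therefore
$$\theta_i\le a,\qquad\mathrm{Var}\Big(\sum_i\theta_if_i(X_i)\Big)\le a\sum_i\theta_i\|f_i\|_2^2.\tag{7}$$

**The pilot samples.** Let $p\in\mathbb R^{kK}$ be the vector of true cell masses. Given the cells, $\mathbf N$ has mean $t_1p$ and covariance $t_1\Gamma$. The diagonal blocks of $\Gamma$ are $\mathrm{diag}(p_i)$. The others are $a/(a+\gamma)$ times the true pairwise tables.

Each cell mass has a beta distribution with mean $1/K+O(1/n)$ and variance $O(1/(Kn))$. Each estimated table has total variance $O(1/n)$. Thus $\Delta=K\|\hat\Gamma-\Gamma\|_F$ satisfies $\mathbb E\Delta^2\le CK^2/n$. Outside an event of probability $Cn^{-1/4}$, we have $\Delta\le n^{-1/8}$. Condition on such pilot samples. Then $K|p-\mathbf 1/K|\le\Delta$, and all cell masses are at most $2/K$. We may assume that $n$ is large.

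**Reduction to counts.** The pools have law $\nu*\Pi$, with $S=[k]$ and $\zeta=1$ in Lemma 1(d). The singleton terms vanish. By Lemma 1(b), resampling the pools within cells changes their law by at most $C\sum_T\varpi_T(2/K)$. After resampling, the points in each cell are i.i.d. given $\mathbf N$ and $G$. It therefore suffices to compare $\mathbf M$ with independent Poisson variables with mean vector $t_1\Theta p$, and to check that Step 5 is feasible.

**The added noise.** For $x\in\mathbb R^{kK}$, let $f_i$ be the step function given by block $i$ of $Jx$. By (7),
$$x^{\mathsf T}\Theta J\Gamma J\Theta x\le a\sum_i\theta_i\|f_i\|_2^2+\Big(\sum_i\theta_i\,\mu_if_i\Big)^2\le\frac{a\,x^{\mathsf T}\Theta x+C\Delta|x|^2}K .$$
The matrix in Step 4 is thus at least $c(n/K)I$, and $G$ is well defined.

**Gaussian approximation.** For any measurable $h$ with $|h|\le1$, the function $x\mapsto\mathbb Eh(x+G)$ has third derivatives at most $C(K/n)^{3/2}$ in unit directions. The vector $\Theta J\mathbf N$ is compound Poisson, with rate at most $n$ and jumps of norm at most $\sqrt k$. Replace it by a Gaussian vector with the same mean and covariance. By Lindeberg's replacement argument, this changes the law of $\mathbf M$ by at most
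$$Cn(K/n)^{3/2}\le Cn^{-1/8}.$$

After the replacement, the vector being rounded is Gaussian, with mean $t_1\Theta p$ and covariance
$$t_1\big(\Theta/K+\Theta J(\Gamma-\hat\Gamma)J\Theta\big).$$
Its Frobenius distance from $t_1\Theta\,\mathrm{diag}(p)$ is at most $C\Delta n/K$. By Pinsker's inequality, changing to the latter covariance costs at most $C\Delta$.

A rounded $N(x,x)$ variable is within $Cx^{-1/2}$ of $\mathrm{Poi}(x)$ in total variation [20, Chapter 7]. Summing over the $kK$ cells costs at most $CK^{3/2}n^{-1/2}\le Cn^{-1/8}$.

**Feasibility and running time.** Since $\theta_i\le a<1$, Poisson tail bounds now show that $0\le\mathbf M\le\mathbf N$ outside an event of probability $Cn^{-1/8}$. The retained pools are thus within the claimed distance of independent Poisson processes with intensities $(\beta_in/a)\mu_i$. These have at least $n_i$ points except with exponentially small probability.

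Sorting and assigning cells take $O(n\log n)$ operations, and the matrix computations take $O(K^3)=O(n^{3/4})$. ∎
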